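\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\dd{{\rm d}}
\def\la{\langle}
\def\ra{\rangle}
\def\eqd{\overset{\dd}{=}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Imp{{\rm Im}\,}
\def\Rep{{\rm Re}\,}
\def\Tr{{\rm Tr}\,}
\def\one{\mathbf{1}}
\def\sJ{\mathsf{J}}
\def\sK{\mathsf{K}}
\def\sH{\mathsf{H}}

\title{The isolated eigenvalue of the Anderson model on random regular graphs:
critical disorder, resonance and lifetime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Anderson model on random $(k+1)$-regular graphs, with $k\ge2$
fixed and on-site energies uniform in $[-W/2,W/2]$, and ask how long the uniform
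state survives in the thermodynamic limit. We prove that an isolated eigenvalue
exists below a critical disorder $W_1$. The overlap of its eigenvector with the
uniform state has a positive limit as $W\uparrow W_1$, whereas for $W>W_1$ the
overlaps of all eigenvectors vanish. As $W\downarrow W_1$ the eigenvalue is
replaced by a Lorentzian resonance in the Lifshits tail, with lifetime
$\exp\exp[(C_k+o(1))/\sqrt{W-W_1}]$. The constant $C_k$ is given in terms of the
rate at which the gap closes below $W_1$. On a graph with $N$ vertices the overlap
of the ground state jumps at $W=W_1+(C_k^2+o(1))/(\ln\ln N)^2$.
\end{abstract}

\section{Introduction}

In the absence of disorder, the ground state of a particle hopping on a regular
graph is the uniform state. On a random regular graph it is separated from the rest
of the spectrum by a gap \cite{Friedman}, so that a weak random potential deforms it
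without destroying it. A stronger potential broadens the band until its edge catches
up with the isolated level. At that point the level meets states which are extremely
rare, but still extensive in number.

The Anderson model \cite{Anderson} on the Bethe lattice has been studied since the
work of Abou-Chacra, Anderson and Thouless \cite{AAT}, and much is now known
rigorously about its extended states and mobility edges
\cite{Klein,AW,AL,DS,LL}. The isolated eigenvalue is absent from the spectrum of the
infinite tree and has received less attention. Biroli, Semerjian and Tarzia
\cite{BST} followed it numerically with the cavity method of Ref.~\cite{KTW}. For
connectivity $3$ they found that it reaches the band edge at $W_1\simeq0.36$. Their
method still returned a value beyond $W_1$, now inside the band, and they suggested
in a footnote that one extended state might survive there. Tapias et al.\
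\cite{Tapias} showed numerically that at strong disorder this value is not the
extreme eigenvalue. Tonetti, Cugliandolo and Tarzia \cite{TCT} argued that $W_1$
also marks the onset of localization, and found by a cavity computation at large
connectivity that the line of the isolated eigenvalue continues as the mobility edge.

In this work we ask a different question: \emph{what is the lifetime of the uniform
state?} For box disorder and every connectivity $k+1\ge3$ we show that a finite
fraction of this state lives forever if $W\le W_1$, and that none of it does if
$W>W_1$. In particular no eigenvector with a macroscopic uniform component survives
inside the band. Just above $W_1$ there is instead a resonance. We determine its line
shape and the doubly exponential divergence of its lifetime, including the constant,
and we find that the same constant governs the finite-size shift of the transition.
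None of this requires knowing whether the surrounding states are localized.

To our knowledge the resonance has not been considered before, and the threshold
$W_1$ has only been studied by non-rigorous methods. The closest mathematical problem
we know of is the conjecture of Duerinckx and Shirley \cite{DuSh} that weak disorder
in $\R^d$ turns plane waves into resonances of an operator acting on stationary random
fields. We use the analogous operator on the tree.

The model is defined in Sec.~\ref{sec_model} and the results are stated in
Sec.~\ref{sec_results}. Sections~\ref{sec_atoms} to \ref{sec_life} deal in turn with
embedded eigenvalues, the line shape, finite graphs and the lifetime.

\section{Model and cavity equations}
\label{sec_model}

Let $A$ be the adjacency matrix of a uniformly random simple $(k+1)$-regular graph on
$N$ vertices, with $k\ge2$ fixed. The Hamiltonian is
\begin{equation}
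H_N=-A+\epsilon ,\qquad \epsilon_x=W\,(U_x-\tfrac12),\qquad W>0,
\end{equation}
where the $U_x$ are uniform on $[0,1]$, independent of each other and of the graph.
We write $I=[-W/2,W/2]$. The same operator $H$ on the infinite tree has spectrum
$[E_0,-E_0]$, with
\[
E_0=E_0(W)=-2\sqrt k-W/2 .
\]
Its resolvent is denoted $G(x,y;z)$, and $o$ is a fixed site of the tree. The letters
$c,C$ stand for positive constants which may change from line to line.

Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $H_N$, with orthonormal
eigenvectors $v_\alpha$, and let $u=N^{-1/2}(1,\dots,1)$. We study the overlaps and
the spectral measure
\[
q_\alpha=|\la u,v_\alpha\ra|^2,\qquad \nu_N=\sum_\alpha q_\alpha\,\delta_{\lambda_\alpha}.
\]

Two properties of the graph hold with probability tending to one. The norm of $A$ on
$u^\perp$ is at most $2\sqrt k+N^{-c}$ \cite{HY}, and every ball of radius
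$\frac15\log_kN$ contains at most one cycle \cite{LS}. We also use the elementary fact
that the expected fraction of vertices whose ball of radius $n$ is not a tree is at
most $C^n/N$.

\paragraph{Thermodynamic limit.}
Consider the random fields $f(x)$ on the tree which are functions of the potential,
covariant under all automorphisms, and such that $\|f\|^2=\E|f(o)|^2<\infty$. They
form a Hilbert space on which $H$ acts as a bounded, real, self-adjoint operator. Let
$\nu=\nu_W$ be the spectral measure of the constant field $\one$. For $n\ge1$, locally
uniformly in $W$,
\begin{equation}
\E\Big|\la u,H_N^nu\ra-\int E^n\dd\nu(E)\Big|
+\E\Big|\frac1N\Tr H_N^n-\E H^n(o,o)\Big|\le C^nN^{-1/2}.
\label{eq_moments}
\end{equation}
Indeed, both random quantities are averages over the vertices of a function of the
ball of radius $n$, bounded by $C^n$. Given the graph their variance is at most
$C^n/N$, and each tree-like ball contributes the correct mean. Hence $\nu_N\to\nu$
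weakly in probability, and the survival amplitude $\la u,e^{-itH_N}u\ra$ converges to
\[
{\cal A}(t)=\int e^{-itE}\,\dd\nu(E).
\]

On the fields orthogonal to $\one$ one has $\|A\|\le2\sqrt k$ (see e.g.\
Ref.~\cite{BSV}). The reason is that for a centred field $f$ of finite range,
$\la f,A^nf\ra$ is a fixed finite combination of the entries $A^n(o,x)\le(2\sqrt k)^n$,
and such fields are dense in $\one^\perp$. The compression of $H$ to $\one^\perp$
therefore has its spectrum in $[E_0,-E_0]$. Calling $\sigma$ its spectral measure in
the vector $\epsilon$, the Schur complement formula gives
\begin{equation}
F(z):=\int\frac{\dd\nu(E)}{E-z}=-\frac1{D(z)},\qquad
D(z)=z+k+1+\int\frac{\dd\sigma(E)}{E-z}.
\label{eq_schur}
\end{equation}

\paragraph{Cavity equations.}
For $z=E+i\eta$ with $\eta>0$, let $\phi=(H-z)^{-1}\one$, so that $F=\E\,\phi(o)$.
For a neighbour $j$ of $o$, let $\Gamma_j$ be the resolvent at $j$ of the branch
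obtained by removing $o$, and put $b_j=\phi(j)-\Gamma_j\phi(o)$. When $|z|$ is large,
the Neumann series shows that $b_j$ depends only on the potential in that branch. As
$b_j$ is an analytic function of $z$ with values in $L^2$, this remains true for all
$\eta>0$. The pairs $(\Gamma_j,b_j)$ are thus i.i.d.\ and independent of $\epsilon_o$,
and $(H-z)\phi=\one$ becomes
\begin{equation}
\phi(o)=\frac{1+\sum_{j=1}^{k+1}b_j}{\epsilon_o-z-\sum_{j=1}^{k+1}\Gamma_j},\qquad
(\Gamma,b)\eqd\frac{\big(1,\ 1+\sum_{j=1}^{k}b_j\big)}{\epsilon-z-\sum_{j=1}^{k}\Gamma_j}.
\label{eq_cavity}
\end{equation}
These are the equations of Refs.~\cite{KTW,BST} with a source term. At real energies
they describe the localization landscape of Ref.~\cite{TCT}. We also recall that along
a path $o,x_1,\dots,x_n$,
\begin{equation}
G(o,x_n;z)=G(o,o;z)\,\Gamma_{x_1}\cdots\Gamma_{x_n},
\label{eq_path}
\end{equation}
and we denote the mean of this quantity by $\bar G_n(z)$.

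For real $E\le E_0$, the value at $E_0$ being defined as a monotone limit, comparison
with the constant potential $-W/2$ gives $0<\Gamma\le1/\sqrt k$. It follows that
$\Gamma\le1/(WU+\sqrt k)$, and that $G(o,o;E)$ lies between two positive constants for
$E\in[E_0-1,E_0]$. The value $1/\sqrt k$ belongs to the support of $\Gamma(E_0)$. Indeed,
if the potential is close enough to $-W/2$ on the first $n$ generations, the recursion
bounds $\Gamma(E_0)$ from below by a number close to $n/((n+1)\sqrt k)$.

\section{Critical disorder and main results}
\label{sec_results}

Limits as $N\to\infty$ are meant in probability.

\begin{theorem}\label{th_1}
For every $k\ge2$ there is a finite $W_1\ge2(\sqrt k-1)^2$ with the following properties.
\begin{itemize}
\item[(a)] For $0<W\le W_1$ the measure $\nu$ has exactly one atom, of mass $Z(W)$,
at a point $\lambda(W)\le E_0$. Equality holds only at $W=W_1$. If $W<W_1$, then
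$\lambda_1\to\lambda(W)$, $q_1\to Z(W)$, $\lambda_2\to E_0$ and
$\max_{\alpha\ge2}q_\alpha\to0$.
\item[(b)] As $W\uparrow W_1$, $Z(W)$ tends to $Z_1=Z(W_1)>0$, and
$E_0-\lambda(W)\sim\chi\,(W_1-W)$ for a constant $\chi>0$.
\item[(c)] For $W>W_1$ the measure $\nu$ has no atom, $\max_\alpha q_\alpha\to0$ and
$\lambda_1\to E_0$.
\end{itemize}
\end{theorem}

By Wiener's theorem the long-time average of $|{\cal A}(t)|^2$ is $Z(W)^2$ for
$W\le W_1$, and it jumps to zero beyond $W_1$. The lower bound on $W_1$ appears in
Ref.~\cite{TCT}. The next theorem says where the weight $Z_1$ goes. Set
\begin{equation}
C_k=\frac{\pi\,k^{1/4}\ln k}{\sqrt\chi}.
\end{equation}

\begin{theorem}\label{th_2}
For $W>W_1$ close enough to $W_1$ there are an energy $E_*(W)$ and a width
$\gamma(W)>0$ such that $\nu$ has a continuous density $\nu'$ near $E_*$, and the
following holds as $W\downarrow W_1$.
\begin{itemize}
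\item[(a)] $E_*-E_0\sim\chi\,(W-W_1)$ and, locally uniformly in $x\in\R$,
\[
\gamma\,\nu'(E_*+\gamma x)\longrightarrow\frac{Z_1}{\pi(1+x^2)} .
\]
\item[(b)] For every $\tau>0$,
\[
\gamma\int_0^{\tau/\gamma}\big|{\cal A}(t)-Z_1e^{-iE_*t-\gamma t}\big|^2\dd t\longrightarrow0 .
\]
\item[(c)] $\displaystyle\ln\ln\frac1\gamma\sim\frac{C_k}{\sqrt{W-W_1}}$.
\end{itemize}
\end{theorem}

In Theorem~\ref{th_2} the limit $N\to\infty$ is taken first. The last result concerns
the two limits taken together.

\begin{theorem}\label{th_3}
Let $W=W_1+x/(\ln\ln N)^2$ with $x\in\R$ fixed. Then $q_1\to Z_1$ if $x<C_k^2$, and
$q_1\to0$ if $x>C_k^2$.
\end{theorem}

We begin by locating $W_1$. For $E<E_0$, the number $-D(E)$ is the minimum of
$\la f,(H-E)f\ra$ over the fields with $\la\one,f\ra=1$. Letting $E\uparrow E_0$,
\begin{equation}
e(W):=-D(E_0-0)=\inf_{\la\one,f\ra=1}\la f,(2\sqrt k-A+WU)f\ra .
\label{eq_e}
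\end{equation}
This function is concave and non-decreasing, and
$-(\sqrt k-1)^2\le e(W)\le W/2-(\sqrt k-1)^2$. By (\ref{eq_schur}), $D$ increases
strictly on $(-\infty,E_0)$, starting from $-\infty$. If $e(W)<0$, the part of $\nu$ below
$E_0$ is therefore a single atom, at the zero $\lambda$ of $D$, with mass
$Z=1/D'(\lambda)$. If $e(W)\ge0$ there is no mass below $E_0$.

The matrix $W/2-H$ has non-negative entries and its norm on $\ell^2$ is at most
$W/2-E_0$. Expanding the resolvent, we get for $E<E_0$
\begin{equation}
S(E):=\sum_x\E\,G(o,x;E)=\sum_{n\ge0}\int\frac{(W/2-E')^n}{(W/2-E)^{n+1}}\,\dd\nu(E') .
\label{eq_S}
\end{equation}
Hence $S$ is finite on $(-\infty,E_0)$ if and only if $e(W)\ge0$. In that case $S=F$
there, and $S(E_0)=1/e(W)\in(0,\infty]$. By (\ref{eq_path}), $S(E_0)$ is finite as soon
as $k\,\E(WU+\sqrt k)^{-1}<1$, so $e(W)>0$ for large $W$. By concavity $e$ has a
unique zero, where it changes sign. We call it $W_1$. The upper bound on $e$ gives
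$W_1\ge2(\sqrt k-1)^2$.

For $W\ne W_1$ there is no atom at $E_0$, because $F(E_0-0)=1/e(W)$ is finite. There is
never an atom in $[-E_0,\infty)$, because $-E_0-H\ge W/2-\epsilon$ and the latter
operator is positive with trivial kernel. It remains to examine the interior of the band.

\section{Absence of embedded eigenvalues}
\label{sec_atoms}

An atom of $\nu$ at $E$ would make the field $\psi=-i\eta\phi$ asymptotically real as
$\eta\downarrow0$. We show that sites resonant with the energy $E$ prevent this. The
estimate plays the role of Fermi's golden rule, and it will be used again in
Sec.~\ref{sec_life}.

For $\Imp\xi>0$ let $\omega(\xi,\cdot)$ be the Cauchy law of centre $\Rep\xi$ and width
$\Imp\xi$. Following Refs.~\cite{MD,DS}, we project the law of $\Gamma$ on the real line
by setting $\mu_z=\E\,\omega(\Gamma,\cdot)$. Cauchy laws satisfy
$\omega(\xi,\cdot)*\omega(\xi',\cdot)=\omega(\xi+\xi',\cdot)$ and are covariant under
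automorphisms of the half-plane. Thus variables $g,g_j$ of law $\mu_z$ obey
\begin{equation}
g\eqd\frac1{\epsilon-E-\eta\,{\cal C}-\sum_{j=1}^kg_j},
\label{eq_real}
\end{equation}
where ${\cal C}$ is standard Cauchy and the variables on the right are independent.
Both $\P(|\Gamma|>s)$ and $\P(|g|>s)$ are at most $2/(Ws)$.

\begin{lemma}\label{lem_golden}
Let $(z_n,W_n)\to(E,W)$ with $\eta_n=\Imp z_n>0$, $E$ real and $W>0$. Suppose that the
corresponding fields $\psi_n=-i\eta_n\phi$ satisfy $\liminf|\la\one,\psi_n\ra|>0$.
Then along a subsequence $\Gamma$ converges in law to some $\Gamma_\infty$, and there
are $c>0$ and a point $\bar g$ in the support of $\Rep\Gamma_\infty$ such that
\begin{equation}
\|\Imp\psi_n\|^2\ge c\,\mu_{z_n}(J)^{4k},\qquad J=\{g\in\R:\ |kg+E+\bar g|<W/8\}.
\label{eq_golden}
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $n$ where possible. Put $y_j=-i\eta b_j$. By (\ref{eq_cavity}),
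$\psi(o)=Y/(\epsilon_o-\xi)$, where $Y=-i\eta+\sum_jy_j$ and $\xi=z+\sum_j\Gamma_j$ are
independent of $\epsilon_o$. Let $\theta=\omega(\xi,I)$. As $v$ runs over $I$, the
argument of $1/(v-\xi)$ moves at speed $\Imp\xi/|v-\xi|^2$ and covers an interval of
length $\pi\theta$. Taking it as the integration variable,
\[
\int_I\Big(\Imp\frac Y{v-\xi}\Big)^2\dd v\ \ge\
\frac{|Y|^2}{\Imp\xi}\,\frac{\pi\theta-\sin\pi\theta}2 .
\]
Since $\pi\theta-\sin\pi\theta\ge\pi\theta^3$ and $\pi\theta\le W_n/\Imp\xi$, we obtain
\begin{equation}
\|\Imp\psi\|^2\ge W_n^{-2}\,\E\big[|Y|^2\theta^4\big].
\label{eq_Ytheta}
\end{equation}

We have $\|\psi\|\le1$ and $y_j=\psi(j)-\Gamma_j\psi(o)$, so the pairs $(\Gamma_j,y_j)$
are tight. Let $(\Gamma_\infty,y_\infty)$ be a limit in law along a subsequence. One can
pass to the limit in (\ref{eq_cavity}), as the limiting denominators are almost surely
non-zero. If $y_\infty$ vanished identically, $\psi(o)$ would tend to zero in
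probability, hence in mean, contrary to the hypothesis. Moreover
$y_\infty\eqd\sum_{j\le k}y_j/(\epsilon-E-\sum_{j\le k}\Gamma_j)$, with independent copies
of the limit on the right. As $\epsilon$ has a density, $y_\infty$ has no atom except
possibly at $0$.

The support of the limit law therefore contains two points $(\Gamma',y')$ and
$(\Gamma'',y'')$ with $y'\ne y''$ and $|\Gamma'-\Gamma''|<W/16$. Set
$\bar g=\Rep\Gamma'$ and $J'=[\bar g-W/8,\bar g+W/8]$. For large $n$, small
neighbourhoods of these two points have probabilities bounded below, and
$\omega(\Gamma,J')\ge c$ on them. Consequently
\[
\inf_{y\in\mathbb C}\E\big[\,|y_1+y|^2\,\omega(\Gamma_1,J')^4\big]\ge c .
\]
The convolution property gives, again for large $n$,
\[
\theta\ \ge\ \omega\big(z,[E-\tfrac W8,E+\tfrac W8]\big)\ \omega(\Gamma_1,J')
\prod_{j=2}^{k+1}\omega(\Gamma_j,J),
\]
and the first factor tends to $1$. We insert this in (\ref{eq_Ytheta}), average over the
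first branch, and apply Jensen's inequality to each of the other $k$ branches.
\end{proof}

\begin{proposition}\label{prop_atoms}
For every $W>0$, the measure $\nu$ has no atom in $(E_0,-E_0)$.
\end{proposition}

\begin{proof}
Suppose that $E$ is such an atom, and take $z=E+i\eta$ with $\eta\downarrow0$. By the
spectral theorem $\psi$ converges to the projection of $\one$ on the eigenspace. This is
a real field with mean $\nu(\{E\})>0$. By Lemma~\ref{lem_golden}, some weak limit $\mu$ of
$\mu_z$ vanishes on an open interval $J$.

The law $\mu$ solves (\ref{eq_real}) with $\eta=0$. It therefore has no atom, and for
each $v\in I$ its support is invariant under $g\mapsto1/(v-E-kg)$ wherever this is finite.
Since $|E|<2\sqrt k+W/2$, we can choose $v\in I$ such that $v-E=2\sqrt k\cos\vartheta$ with
$\vartheta/\pi$ irrational. The map is then conjugate to an irrational rotation of
$\R\cup\{\infty\}$. Being uncountable, the support contains a point whose forward orbit
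avoids $\infty$. This orbit is dense, which contradicts $\mu(J)=0$.
\end{proof}

\section{The resonance}
\label{sec_res}

We now need $D$ to be smooth up to the real axis near the critical point. Write
$p=(z,W)$, $E_1=E_0(W_1)$ and $p_1=(E_1,W_1)$. Let ${\cal U}$ be the part of a small ball
around $p_1$ where $\Imp z>0$. A function on ${\cal U}$ will be called \emph{regular} if
it is $C^1$ and its first derivatives are bounded and uniformly H\"older continuous with
exponent $1/4$. A regular function extends with its derivatives to the closure of
${\cal U}$.

\begin{proposition}\label{prop_reg}
If ${\cal U}$ is small enough, then $D$ and each $\bar G_n$ are regular. There are
regular functions $r,a,M$, with $r(p_1)=1/k$, $a(p_1)>0$ and $M(p_1)>0$, and a constant
$\kappa<1$, such that uniformly on ${\cal U}$
\begin{equation}
\bar G_n=a\,r^n\,\big(1+O(\kappa^n)\big),\qquad D=\frac{kr-1}M .
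\label{eq_reg}
\end{equation}
\end{proposition}

The proof uses the integral equation for the characteristic function of $\Gamma$ and the
implicit function theorem, as in the work of Acosta and Klein \cite{AK,Klein}. Here we
perturb around the band edge at finite disorder.

\begin{proof}
\emph{Step 1: integral equations.}
The Hankel transform $(\sJ f)(t)=\int_0^\infty J_0(2\sqrt{st})f(s)\,\dd s$ is unitary on
$L^2=L^2(0,\infty)$. On the Sobolev space $\sH^1$ of the half-line, which is a Banach
algebra, put $\sK f=-\sJ f'$. For $e_g(t)=e^{itg}$ with $\Imp g>0$ one has
\[
i\,\sJ e_g=-\frac1g\,e_{-1/g},\qquad \sK e_g=e_{-1/g}.
\]
The $e_g$ with $g$ in any open subset of the upper half-plane span a dense subspace of
$L^2$ and of $\sH^1$. Hence $(\sK f)'=-\sJ f$ and $(\sK f)(0)=f(0)$, and $\sK$ is an
isometry of $\sH^1$. Define
\[
w(t)=\E\,e^{it(z-\epsilon)},\quad\zeta=\E\,e_\Gamma,\quad\beta=\E[b\,e_\Gamma],\quad
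B=w\zeta^{k-1},\quad T=i\,\sJ B,\quad[f,h]=i\int_0^\infty Bfh\,\dd t ,
\]
where $B$ acts by multiplication. Equations (\ref{eq_cavity}) and (\ref{eq_path}) become
\begin{equation}
\zeta=\sK(w\zeta^k),\quad\beta=T\zeta+kT\beta,\quad
F=[\zeta,\zeta]+(k+1)[\zeta,\beta],\quad\bar G_n=[\zeta,T^n\zeta].
\label{eq_int}
\end{equation}

We have $|\zeta|\le1$ and $|w|+|w'|\le C/(1+t)$. The identities
$\zeta'=-\sJ(w\zeta^k)$ and $\zeta=-\sJ\big((w\zeta^k)'\big)$, used in this order, show that
$\zeta$ is bounded in $\sH^1$ uniformly on ${\cal U}$. The second identity, together with
$|J_0(x)|\le x^{-1/2}$, bounds $|\zeta(t)|$ by
$Ct^{-1/4}\int s^{-1/4}(1+s)^{-1}(1+|\zeta'(s)|)\,\dd s$. Thus
\begin{equation}
|\zeta(t)|\le C(1+t)^{-1/4}.
\label{eq_decay}
\end{equation}
By dominated convergence, the same two identities turn pointwise convergence of $\zeta$
into convergence in $\sH^1$. So $p\mapsto\zeta_p$ is continuous on ${\cal U}$, and along
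$p=(E_1+i\eta,W_1)$, $\eta\downarrow0$, it converges in $\sH^1$ to
$\zeta_1(t)=\E\,e^{it\Gamma(E_1)}$.

\emph{Step 2: a positive transfer operator.}
Let $W=W_1$ and $E\in[E_1-1,E_1]$. Let $X_1,X_2,\dots$ be independent copies of
$X=\epsilon-E-\sum_{j=1}^{k-1}\Gamma_j(E)$, which is bounded and at least
$\sqrt k+1/\sqrt k>2$. For complex $g$ with $|g|\le1$ define
\[
g_0=g,\qquad g_n=\frac1{X_n-g_{n-1}},\qquad P_n(g)=g_1\cdots g_n .
\]
For $n\ge1$ we have $c\le|g_n|\le\kappa_0$ with a constant $\kappa_0<1$, and
\begin{equation}
g_n(g)-g_n(g')=(g-g')\,P_n(g)\,P_n(g').
\label{eq_contr}
\end{equation}
It follows that $|P_n(g)|\asymp P_n(0)$, where $\asymp$ means equality up to constant
factors. The sequence $\E P_n(0)$ is then sub- and supermultiplicative up to constants.
Therefore $\bar G_n(E)\asymp\E P_n(0)\asymp r_0(E)^n$ uniformly in $E$, for some function
$r_0$, which is continuous as a uniform limit of continuous functions. At $W_1$ the sum
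(\ref{eq_S}) is finite for $E<E_1$ and infinite at $E_1$. Hence $r_0(E_1)=1/k$.

From now on $E=E_1$. On the functions analytic in the unit disc and continuous on its
closure, consider $Lf(g)=k\,\E[g_1f(g_1)]$. This operator is compact by Montel's theorem,
and its powers are bounded. The Ces\`aro means of $L^n1$ converge to a fixed point $h$,
with $h\ge c$ on $[-1,1]$.

The usual Perron--Frobenius argument now applies. Suppose that $Lf=\varsigma f$ with
$|\varsigma|=1$ and $f\ne0$. On $[-1,1]$, $\varsigma\,(f/h)(g)$ is an average of
$(f/h)(g_1)$ with positive weights. Fix $x$ in the support of $X$. If $|f/h|$ is maximal
at $g$, then $(f/h)(1/(x-g))=\varsigma\,(f/h)(g)$. The iterates of $g\mapsto1/(x-g)$
converge to a fixed point, so $\varsigma=1$ and $f$ does not vanish at that fixed point.
The eigenspace is thus one-dimensional, and $L^n$ converges exponentially fast to a
projection of rank one.

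\emph{Step 3: spectra at $p_1$.}
At $p_1$ we have $B(t)=\E\,e^{-itX}$. The operator $T^2$ is compact on $L^2$, since $B\sJ B$
is a norm limit of Hilbert--Schmidt operators. The operator $(\sK B)^2$ is compact on
$\sH^1$. Indeed, if $f_n\to0$ weakly in $\sH^1$, then $Bf_n\to0$ in $L^2$. So $h_n=\sK Bf_n$
tends weakly to zero with $h_n'\to0$ in $L^2$, and then $Bh_n\to0$ in $\sH^1$. The
resolvents of $T$ and $\sK B$ are therefore meromorphic away from $0$.

For $g,g'$ in the upper half of the unit disc and $f_t(g)=e^{itg}$, Step~2 and
(\ref{eq_contr}) give
\[
\big((kT)^ne_g\big)(t)=(L^nf_t)(g),\qquad
\big|\big((k\sK B)^n(e_g-e_{g'})\big)(t)\big|\le C\,t\,\kappa_0^n .
\]
The poles of the two resolvents can be read from these formulae, after pairing with
functions of compact support in $t$ and using density. We conclude that $1/k$ is an
algebraically simple eigenvalue of $T$, and that the rest of its spectrum lies in a
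smaller disc. We also conclude that $1-k\sK B$ is invertible on
$\sH^1_0=\{f\in\sH^1:f(0)=0\}$.

\emph{Step 4: perturbation.}
Let a dot denote a derivative with respect to one real component of $p$. From
$w=e^{itz}\sin(Wt/2)/(Wt/2)$ one sees that $\dot w$ and $\dot w'$ are bounded, and that
their derivatives in $p$ are $O(1+t)$. Hence
\begin{equation}
|\dot w_p-\dot w_{\tilde p}|+|\dot w'_p-\dot w'_{\tilde p}|
\le C(1+t)^{1/4}\,|p-\tilde p|^{1/4}.
\label{eq_holder}
\end{equation}
Since $1-k\sK B$ is invertible at $p_1$, the first equation in (\ref{eq_int}) implies
$\|\zeta_p-\zeta_1\|\le C|p-p_1|+C\|\zeta_p-\zeta_1\|^2$ in $\sH^1$. For ${\cal U}$ small,
this distance is either at most $2C|p-p_1|$ or at least $1/(2C)$. By Step~1 and the
connectedness of ${\cal U}$, the first alternative always holds. The implicit function
theorem then gives
\[
\dot\zeta=(1-k\sK B)^{-1}\,\sK(\dot w\,\zeta^k).
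\]
This is bounded, so $\zeta$ is Lipschitz in $p$. In $\dot w\zeta^k$ the factor
$\zeta^{k-1}$ compensates the growth in (\ref{eq_holder}), by (\ref{eq_decay}). So $\zeta$ is
regular with values in $\sH^1$. For the same reason $B$ is regular in the supremum norm,
and $T$ is regular in operator norm.

The eigenvalue $1/k$ of $T$ and its spectral projection thus continue to regular functions
$r$ and $\Pi$, and the spectral gap persists. The formula for $\bar G_n$ follows with
$a=[\zeta,\Pi\zeta]$, and $a(p_1)=\lim k^n\bar G_n(E_1)>0$ by Step~2. Finally
(\ref{eq_int}) shows that $(1-kr)\Pi\beta=r\,\Pi\zeta\neq0$ and that $(1-\Pi)\beta$ is
regular. Hence $M=(1-kr)F$ is regular, with $M(p_1)=(k+1)a(p_1)/k$.
\end{proof}

\paragraph{Proof of Theorem~\ref{th_1}(b).}
By (\ref{eq_schur}), $D'=\partial_zD$ is real and at least $1$ below the band. By continuity
$D'(p_1)=1/Z_1$ for some $Z_1\in(0,1]$. As $D(p_1)=0$, the measure $\nu_{W_1}$ has an atom of
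mass $Z_1$ at $E_1$. The function $e(W)=-D(E_0(W),W)$ is $C^1$ near $W_1$. It is concave
and becomes positive, so $e'(W_1)>0$. For $W$ near $W_1$, let $E_*(W)$ be the unique real
zero of $\Rep D$ near $E_1$. Then
\begin{equation}
d:=E_*-E_0\sim\chi\,(W-W_1),\qquad\chi=Z_1\,e'(W_1)>0 .
\label{eq_d}
\end{equation}
For $W<W_1$ we have $E_*=\lambda(W)$ and $Z(W)=1/D'(E_*)\to Z_1$. Together with
Sec.~\ref{sec_results} and Proposition~\ref{prop_atoms}, this also proves all the statements
about $\nu$ in parts (a) and (c). \qed

\paragraph{Proof of Theorem~\ref{th_2}(a,b).}
Let $W>W_1$. If $D(E_*)$ were zero, $\nu$ would have an atom at $E_*$, which
Proposition~\ref{prop_atoms} forbids. We can therefore define
\begin{equation}
\gamma=Z_1\,\Imp D(E_*)>0 .
\end{equation}
Since $\Imp D(E_0)=0$ and $\Imp D'(p_1)=0$, we have $\gamma=o(d)$. The function $D$ has no
zero near $E_1$, so $\nu$ has there the continuous density $\pi^{-1}\Imp(-1/D)$. Part (a)
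follows from
\[
D(E_*+\gamma x)=\frac\gamma{Z_1}\,\big(x+i+o(1)\big).
\]

Now split $\nu$ into its restriction to $|E-E_*|\le R\gamma$ and a remainder $\tilde\nu$,
where $R\to\infty$ slowly enough as $W\downarrow W_1$. By (a), the first part contributes
$Z_1e^{-iE_*t-\gamma t}+o(1)$ to ${\cal A}(t)$, uniformly in $t\ge0$. As $\nu_W$ is weakly
continuous in $W$, $\tilde\nu$ converges weakly to $\nu_{W_1}-Z_1\delta_{E_1}$, which has no
atom. The mean square of the Fourier transform of $\tilde\nu$ on $[0,\tau/\gamma]$ is at most
\[
\iint\min\Big(1,\frac{2\gamma}{\tau|E-E'|}\Big)\,\dd\tilde\nu(E)\,\dd\tilde\nu(E'),
\]
and this tends to zero. \qed

\section{Lifshits tail and finite graphs}
\label{sec_lif}

The radius of a region able to hold a state at distance $\delta$ from the band edge was
computed in Ref.~\cite{BST}. It is
\[
\ell(\delta)=\pi k^{1/4}\delta^{-1/2}.
\]
The resulting doubly exponential tail was studied in Ref.~\cite{BS}, and the exponent $1/2$
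was proved in Ref.~\cite{HS}. We need the constant, and we need it on finite graphs. Put
$\ell_N=\log_k\ln N$ and $\delta_N=\pi^2\sqrt k/\ell_N^2$, so that $\ell(\delta_N)=\ell_N$.

\begin{lemma}\label{lem_lif}
$(\lambda_2-E_0)/\delta_N\to1$ in probability, uniformly for $W$ in compact subsets of
$(0,\infty)$.
\end{lemma}

We use a theorem of Bourgain and Tzafriri \cite{BT}, in the following form, which is a
direct consequence of Theorem~5 of Ref.~\cite{Tropp}. \emph{For all $s,s'>0$ there is
$\varrho>0$ such that, for $N$ large, every $N\times N$ matrix ${\cal M}$ with
$\|{\cal M}\|\le1$ and entries of modulus at most $(\ln N)^{-1-s}$ satisfies
$\E\|R{\cal M}R\|\le s'$. Here $R$ is the projection which keeps each coordinate
independently with probability $\varrho$.}

\begin{proof}
Fix $s\in(0,1)$. The upper bound is the variational argument of Ref.~\cite{BST}. Let
$n=\lfloor(1-s)\ell_N\rfloor$. With high probability the graph contains $\sqrt N$ disjoint,
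mutually non-adjacent balls of radius $n$ which are trees. In each of them the event that
all $U_x\le\delta_N^2$ has probability $N^{-o(1)}$, so with high probability it occurs in at
least two. On a $k$-ary subtree of depth $n$, the function equal to
$k^{-j/2}\sin\frac{\pi(j+1)}{n+2}$ on generation $j$ has Rayleigh quotient
$2\sqrt k\cos\frac\pi{n+2}$ for $A$. Hence
$\lambda_2-E_0\le(1-s)^{-2}\delta_N+W\delta_N^2$.

For the lower bound, call a unit vector $f\perp u$ \emph{low} if
$\la f,(2\sqrt k-A+WU)f\ra\le(1-s)\delta_N$. It suffices to show that with high probability
there is no low vector. By monotonicity we may keep $W$ fixed.

Let $A_m$ count the non-backtracking walks of length $m=\lfloor\tau\ell_N\rfloor$, where
$\tau>2$ is fixed. One has $A_m=(1-1/k)\,m\,k^{m/2}\,Q_m(A)$, where $Q_m$ is the polynomial
\[
Q_m(2\sqrt k\cos\vartheta)=\frac{\sin(m+1)\vartheta-k^{-1}\sin(m-1)\vartheta}{(1-1/k)\,m\sin\vartheta}.
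\]
Assume the two properties of the graph recalled in Sec.~\ref{sec_model}. The first implies
that ${\cal M}=Q_m(A)(1-uu^{\sf T})$ has bounded norm. The second implies that the entries of
$A_m$ are at most $2$. As $A_mu=(k+1)k^{m-1}u$, the entries of ${\cal M}$ are
$O(k^{-m/2})=O((\ln N)^{-\tau/2})$. The theorem above applies, with $R$ the projection on
$\{x:U_x\le\varrho\}$. A low vector satisfies $\|(1-R)f\|^2\le C\delta_N/\varrho$. Therefore,
for every $\tau>2$,
\begin{equation}
\sup_{f\ {\rm low}}|\la f,Q_m(A)f\ra|\to0\quad\hbox{in probability.}
\label{eq_low}
\end{equation}

Suppose that low vectors exist with probability bounded below along a subsequence. A diagonal
argument gives realizations and low vectors $f_N$ such that $\la f_N,Q_m(A)f_N\ra\to0$ for all
rational $\tau>2$. Express the spectral measure of $A$ in $f_N$ in the variable
$x=\ell_N\vartheta$, assigning $\vartheta=0$ or $\pi$ to the eigenvalues just outside
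$[-2\sqrt k,2\sqrt k]$. Because $f_N$ is low, these laws have bounded second moments. Any limit
point $\varpi$ satisfies
\[
\int x^2\dd\varpi\le(1-s)\pi^2,\qquad\int\frac{\sin\tau x}{\tau x}\,\dd\varpi=0\quad(\tau\ge2).
\]

These two conditions are incompatible, by a known extremal property of positive definite
functions \cite{EGR} whose proof is short. The function $K(\tau)=\int\cos(\tau x)\,\dd\varpi$ is
$C^2$ and positive definite. By the second condition it vanishes outside $(-2,2)$ and has
integral zero. Hence $\sum_jK(\tau+2j)=\sum_nc_ne^{i\pi n\tau}$ with $c_n\ge0$ and $c_0=0$.
Evaluating this function and its second derivative at $\tau=0$ gives $\sum c_n=1$ and
$\int x^2\dd\varpi=\pi^2\sum n^2c_n\ge\pi^2$.
\end{proof}

Let ${\cal N}(\delta)$ be the integrated density of states of the tree at $E_0+\delta$. The lemma
implies that for every $s>0$ and $\delta$ small enough, locally uniformly in $W$,
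\begin{equation}
{\cal N}(\delta)\le\exp\big(-k^{(1-s)\ell(\delta)}\big).
\label{eq_ids}
\end{equation}
To see this, apply (\ref{eq_moments}) to the polynomial $(1-(E-E_0)/C_0)^n$, with
$C_0=2(k+1)+W$ and $n=\lfloor c\ln N\rfloor$, $c$ small. For $s'$ small and $N$ large we get
\[
{\cal N}\big((1-2s')\delta_N\big)\Big(1-\frac{(1-2s')\delta_N}{C_0}\Big)^n
\le\Big(1-\frac{(1-s')\delta_N}{C_0}\Big)^n+N^{-1/4},
\]
where the last term includes the contribution of $\lambda_1$. Thus
${\cal N}((1-2s')\delta_N)\le\exp(-cs'\delta_Nk^{\ell_N})$, which gives (\ref{eq_ids}).

\paragraph{End of the proof of Theorem~\ref{th_1}.}
By Lemma~\ref{lem_lif}, $\lambda_2\to E_0$. For $W<W_1$ the atom of $\nu$ can then only come from
$\lambda_1$, so $\lambda_1\to\lambda(W)$ and $q_1\to Z(W)$. The statements on $\max q_\alpha$ follow
from the weak convergence of $\nu_N$ and the absence of other atoms. For $W>W_1$ we have
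$\lambda_1\ge E_0-(\sqrt k-1)^2q_1-o(1)$, whence $\lambda_1\to E_0$. \qed

\paragraph{Proof of Theorem~\ref{th_3}.}
By (\ref{eq_d}), $E_*-E_0=(x/C_k^2+o(1))\,\delta_N$. By Sec.~\ref{sec_res}, $\nu_W$ has mass
$Z_1+o(1)$ within a distance $o(\delta_N)$ of $E_*$. This mass is an atom if $W\le W_1$, and a peak of
width $\gamma=o(d)$ otherwise.

Fix $s>0$ and let $\Delta=[E_*-s\delta_N,E_*+s\delta_N]$. By Jackson's theorem, a cutoff function
supported in $\Delta$ with Lipschitz constant $O(1/\delta_N)$ is approximated within $o(1)$, on a
fixed interval containing the spectra, by a polynomial of degree $n=\lceil\delta_N^{-2}\rceil$. Its
coefficients are at most $C^n=N^{o(1)}$, so (\ref{eq_moments}) gives $\nu_N(\Delta)\ge Z_1-o(1)$. On the
other hand $\nu_N\to\nu_{W_1}$, so that $\nu_N((-\infty,E_*+s\delta_N])\le Z_1+o(1)$.

Take $s$ small and apply Lemma~\ref{lem_lif}. If $x<C_k^2$, then $\lambda_2$ lies to the right of
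$\Delta$, and $q_1\to Z_1$. If $x>C_k^2$, then $\lambda_1$ lies to the left of $\Delta$, and $q_1\to0$. \qed

\section{Lifetime}
\label{sec_life}

We finally prove Theorem~\ref{th_2}(c). In view of (\ref{eq_d}), it amounts to
\begin{equation}
\ln\ln(1/\gamma)\sim\ell(d)\ln k .
\label{eq_goal}
\end{equation}

\paragraph{Upper bound on the width.}
Near $E_1$ the density of states $\rho=\pi^{-1}\Imp\bar G_0$ is uniformly Lipschitz by
Proposition~\ref{prop_reg}, and it vanishes below $E_0$. Hence $\rho(E_*)^2\le C{\cal N}(d)$. The matrix
$\Imp G$ is positive, so $|\Imp\bar G_n|\le\Imp\bar G_0$. Comparing $r$ with $\bar G_{n+1}/\bar G_n$ in
(\ref{eq_reg}), we find at $E_*$, for all large $n$,
\[
|\Imp r|\le C(2k)^n\rho(E_*)+C\kappa^n .
\]
Taking for $n$ a small multiple of $\ln(1/{\cal N}(d))$ gives $|\Imp r|\le C{\cal N}(d)^c$. At $E_*$ the
number $D$ is purely imaginary, so $k\,\Imp r=\Imp D\ \Rep M$. Thus $\gamma\le C{\cal N}(d)^c$, and
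(\ref{eq_ids}) yields one half of (\ref{eq_goal}).

\paragraph{Lower bound on the width.}
We first show that a narrow resonance produces an almost real field. Take $z=E_*+i\eta$ with
$\eta=\gamma^{4/5}$, and let $\Lambda=D'(E_*)$, which tends to $1/Z_1$. By regularity,
\[
D(z)=i\eta\,\big(\Lambda+O(\gamma^{1/5})\big),\qquad D'(z)=\Lambda+O(\gamma^{1/5}).
\]
Hence $\eta F=i/\Lambda+O(\gamma^{1/5})$ and $\eta^2F'=-1/\Lambda+O(\gamma^{1/5})$. Since
$\E|\phi(o)|^2=\Imp F/\eta$ and $\E\,\phi(o)^2=F'$, the field $\psi=-i\eta\phi$ satisfies
\[
\|\Imp\psi\|^2=\tfrac12\big(\eta\,\Imp F+\eta^2\,\Rep F'\big)=O(\gamma^{1/5}),\qquad
\la\one,\psi\ra\to Z_1 .
\]
By Lemma~\ref{lem_golden}, every sequence $W\downarrow W_1$ has a subsequence along which
\begin{equation}
\gamma^{1/5}\ge c\,\mu_z(J)^{4k}.
\label{eq_lower}
\end{equation}

The characteristic function of $\mu_z$ on $t\ge0$ is $\zeta$, so $\mu_z$ converges weakly to the law of
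$\Gamma(E_1)$. This law is also the Cauchy projection of the law of $\Gamma_\infty$. As it has compact
support, $\Gamma_\infty$ is real and $\bar g\in[0,1/\sqrt k]$. The centre $-(E_1+\bar g)/k$ of $J$ can
therefore be written $h_0/\sqrt k$ with $h_0>1$.

We now reach $J$ by means of a subtree on which the potential is almost minimal. Write
$2\sqrt k-d=2\sqrt k\cos\vartheta$, so that $\pi/\vartheta\le\ell(d)$. Suppose that in (\ref{eq_real}) one has
$\epsilon-\eta{\cal C}=-W/2$ and all the $g_j$ equal $h_{l+1}/\sqrt k$. The result is then $h_l/\sqrt k$, provided
\[
h_{l+1}=2\cos\vartheta-1/h_l .
\]
The solution of this recursion is $h_l=\cos\vartheta+\sin\vartheta\cot(\vartheta_0+l\vartheta)$, with
$\vartheta_0\in(0,\pi)$. Fix $0<s<\min(\frac1{12},\frac{W_1}{6\sqrt k})$, and let $n$ be the first index with
$h_n<1-s$. The sequence decreases up to $n$, and $n\le\pi/\vartheta\le\ell(d)$. For $d$ small one also has
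$h_n\ge2\cos\vartheta-1/(1-s)\ge1-2s$.

The density of $\mu_z$ is bounded below on the interval $1-3s\le\sqrt k\,g\le1-s/2$. Indeed, there
$x=1/g$ satisfies $s/2\le x/\sqrt k-1\le4s$, and by (\ref{eq_real}) the density of $1/g$ at $x$ is
\[
\frac1W\,\P\Big(0\le d+\eta\,{\cal C}+(x-\sqrt k)+\sum_{j=1}^k\big(g_j-1/\sqrt k\big)\le W\Big).
\]
This is bounded below, because $d$ and $\eta$ tend to zero and $1/\sqrt k$ belongs to the support of the
limit of $\mu_z$.

Let $J^{(l)}$ be the interval of centre $h_l/\sqrt k$ and radius $c_0K_0^{-l}$, with $c_0$ small enough that
$J^{(0)}\subset J$. The $h_l$, $l\le n$, lie in the fixed interval $[1-2s,h_0]$. For a large constant $K_0$,
the right-hand side of (\ref{eq_real}) therefore belongs to $J^{(l)}$ whenever all $g_j\in J^{(l+1)}$ and
$0\le\epsilon-\eta{\cal C}+W/2\le c_0K_0^{-l-1}$. The density of $\epsilon-\eta{\cal C}$ is bounded below on $I$,
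so
\[
\mu_z(J^{(l)})\ge cK_0^{-l}\,\mu_z(J^{(l+1)})^k\quad(l<n),\qquad\mu_z(J^{(n)})\ge cK_0^{-n}.
\]
Iterating, $-\ln\mu_z(J)\le C\sum_{l\le n}(l+1)k^l\le C\,\ell(d)\,k^{\ell(d)}$. By (\ref{eq_lower}) the same
bound holds for $\ln(1/\gamma)$ along the subsequence. As the initial sequence was arbitrary, this is the
other half of (\ref{eq_goal}). \qed

\section{Conclusion}

For box disorder on random regular graphs, the isolated eigenvalue disappears discontinuously. Its
eigenvector keeps a finite overlap $Z_1$ with the uniform state up to $W_1$. Just beyond $W_1$ this weight
is shared among a diverging number of eigenvectors, in a Lorentzian peak whose position continues the line
of the isolated eigenvalue with the same slope. The lifetime of this resonance, and the size of the graph at
which the ground state loses its uniform component, have the same leading behaviour
$\exp\exp[(C_k+o(1))/\sqrt{W-W_1}]$.

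This suggests a reading of the observation made in Ref.~\cite{BST}. The condition $kr=1$ expresses the
marginal stability in mean of the linear cavity fields, and at $E_*$ it fails only by a term of order
$\gamma$. One expects a simulation close to $W_1$ to miss such a term, and hence to report the resonance as
an eigenvalue. We have not analysed the algorithm itself.

Two questions are left open. We have not shown that $\nu$ is absolutely continuous in the rest of the band,
which is why the decay law is stated in mean square. Nor have we determined on which side of the mobility
edge the resonance lies.

\end{document}
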